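# Extremum Seeking Regulator with Global Exponential Convergence for Output-Feedback Systems with Uncertain Exosystems and Reversing Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust output regulation for minimum-phase nonlinear systems in output-feedback form, with an unknown control direction and with plant and exosystem uncertainties in a known compact set. The existing extremum-seeking solution is semi-global and practical. It requires a fast dither, a persistently exciting steady state and a nonvanishing control coefficient. Assuming, as that solution does, a polynomial steady-state input, we construct a locally Lipschitz regulator with a sufficiently large fixed gain that drives the error to zero exponentially from every initial state. No excitation condition is imposed, although the rate depends on the harmonics that are present. The control coefficient may vanish on a null set of times and reverse its sign at an average rate of at most $\nu$. Every dither frequency $\omega>\pi\nu$ is admissible, and the constant $\pi$ is optimal for this regulator. The design extends to higher relative degree. Without the assumption on the steady-state input, global practical regulation is obtained.

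## 1. Introduction

Output regulation asks for an error feedback that makes a plant follow references and reject disturbances produced by an exosystem (Huang, 2004). Most designs use the sign of the control coefficient. When that sign is unknown, it is usually assumed to be at least constant. An actuator whose effect depends on an oscillating environment need not have this property.

We consider the systems studied by Wang, Guay, Xu and Dochain (2023), cited below as Wang et al. (2023):

$$
\begin{aligned}
\dot z&=F(w)z+G(y,v,w)y+D_1(v,w),\\
\dot y&=H(w)z+K(y,v,w)y+b(v,w)u+D_2(v,w),\\
e&=y-q(v,w).
\end{aligned}\tag{1}
$$

The input $u$ and the output $y$ are scalar, only the error $e$ is measured, and $w$ is an unknown constant vector. The signal $v$ solves

$$\dot v=S(\sigma)v,\tag{2}$$

where $\sigma$ is unknown. All functions are smooth. The vector $\mu=\operatorname{col}(v,\sigma,w)$ lies in a known compact set $\mathbb M$ that is invariant under (2) in both time directions.

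Theorem 1 of Wang et al. (2023) combines a nonlinear internal model with extremum-seeking control (ESC). It gives semi-global practical regulation, with a dither frequency that must be large relative to the initial set and the tolerance. Its proof requires $b\neq0$ and an excitation condition: every modeled harmonic must be present in the steady-state input. We address a stronger problem.

*Given (1), (2) and $\mathbb M$, find an error feedback with a fixed gain and a fixed dither frequency such that, from every initial state, the solution is bounded and $e(t)\to0$ exponentially, even if some harmonics are absent and $b$ repeatedly passes through zero.*

Nussbaum gains give global asymptotic regulation with an unknown exosystem when the unknown direction is constant (Ding, 2002; Guo, Xu and Liu, 2017). For a known direction, an unknown number of harmonics is treated by Marino and Tomei (2007) and Isidori, Marconi and Praly (2010). The global non-adaptive design of Wang, Guay and Braatz (2026) allows any relative degree and nonlinear inverse dynamics, but assumes a positive constant $b$ and the excitation condition.

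ESC was applied to unknown, time-varying directions by Scheinker and Krstić (2013). The regulation and tracking results of Wang, Guay and Braatz (2024), Lu et al. (2026) and Wang, Tan and Pu (2026) use a fast dither and are semi-global and practical. Under global conditions on the vector fields, averaging can also give global practical stability (Abdelgalil and Poveda, 2024) or global exponential stability (Weber, Gharesifard and Ebenbauer, 2024). These two papers do not address regulation with an unknown exosystem.

Reversing directions have also been studied without averaging. Kaloust and Qu (1997) obtain ultimate boundedness for first-order plants. Discontinuous controllers with periodic switching functions (Drakunov, 1993) achieve global exact tracking and tolerate jumps of the direction (Oliveira, Hsu and Peixoto, 2011).

Our results hold under Assumptions 1–4 below, except where stated.

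1. Theorem 1 gives global, exact, exponential regulation without the excitation condition. If $b\ne0$, every $\omega>0$ is admissible. If $b$ has a null zero set and reverses at an average rate of at most $\nu$, every $\omega>\pi\nu$ is admissible.
2. Theorem 2 extends this to (1) preceded by a chain of known filters. This covers output-feedback systems of any relative degree with a constant high-frequency gain.
3. Theorem 3 gives global practical regulation without Assumption 3. It also shows that exact regulation by a bounded input requires a bounded steady-state input.
4. Theorem 4 shows that the condition $\omega>\pi\nu$ cannot be weakened for the proposed regulator.

To our knowledge, global exact regulation of (1) with an unknown exosystem has not previously been obtained for a control coefficient that crosses zero.

Several ingredients are borrowed. The internal model is that of Xu, Wang and Chen (2016) and Wang et al. (2023), with a leakage of the type introduced by Ioannou and Tsakalis (1986). Dithers with vanishing amplitude and logarithmic phase are due to Suttner and Dashkovskiy (2017); see also Grushkovskaya, Zuyev and Ebenbauer (2018). Trapping the phase where the feedback has the correct sign is the mechanism behind periodic switching functions. The new steps are a Lyapunov estimate that remains valid through the zeros of $b$, and a small-gain argument for the internal model that never divides by $b$.

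Section 2 contains the assumptions, the internal model and the Lyapunov estimates. Section 3 proves the main results, and Section 4 gives an example.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L^2$ norm on the interval under discussion, and $[s]_+=\max\{s,0\}$. We write $b(t)$ for $b(v(t),w)$, and similarly for other functions of $\mu$. The letter $C$ denotes positive constants that may change between lines. Unless stated otherwise, they are independent of the trajectory, the time interval and the gain $\kappa$ introduced below.

## 2. Preliminaries

### 2.1. Standard Assumptions

**Assumption 1.** On $\mathbb M$, the eigenvalues of $S(\sigma)$ are simple and lie on the imaginary axis.

**Assumption 2.** On $\mathbb M$, the matrix $F(w)$ is Hurwitz.

The bounded solution of the $z$-equation with $y=q$ is

$$\mathbf z(t)=\int_0^\infty \exp(Fs)\,\big[G(q,v,w)q+D_1\big](t-s)\,ds,$$

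which is a continuous function of $\mu(t)$. Set $\bar z=z-\mathbf z$ and

$$f(\mu)=\frac{\partial q}{\partial v}S(\sigma)v-H\mathbf z-K(q,v,w)q-D_2 .$$

Then

$$\dot{\bar z}=F\bar z+\bar G(e,\mu),\qquad \dot e=H\bar z+\bar K(e,\mu)+bu-f.\tag{3}$$

By smoothness and compactness, $\|\bar G\|+|\bar K|\le\gamma(e^2)|e|$ for a continuous nondecreasing function $\gamma$.

**Assumption 3.** On $\mathbb M$ we have $f=b\,\mathbf u$, where $\mathbf u(\mu)$ is a polynomial in $v$ whose coefficients are continuous in $(\sigma,w)$.

For $b\neq0$ this is the polynomial assumption of Wang et al. (2023). The next assumption replaces $b\ne0$.

**Assumption 4.** There are constants $\nu,j_0\ge0$ with the following property. Along every trajectory in $\mathbb M$, the zero set of $b(t)$ has measure zero, and there is a nondecreasing, right-continuous, integer-valued function $j$ such that

$$(-1)^{j(t)}b(t)=|b(t)|,\qquad j(t')-j(t)\le j_0+\nu(t'-t)\quad (t'\ge t).$$

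This is an average dwell-time condition (Hespanha and Morse, 1999). The controller does not know the reversal times.

**Remark 1.** If $b\neq0$ on $\mathbb M$, then Assumption 4 holds with $\nu=j_0=0$.

It also holds if $b$ is polynomial in $v$ and vanishes identically on no trajectory. Indeed, a nonzero sum of $n_b$ complex exponentials with frequencies in $[-\omega_b,\omega_b]$ has at most $n_b-1+\omega_bT/\pi$ zeros in an interval of length $T$ (Pólya and Szegő, 1972, Part III, Problem 206.2). One can therefore take $\pi\nu=\omega_b$, a bound on the highest frequency in $b$.

Some restriction on the zeros is unavoidable. If $b$ vanishes on an interval, then $\dot y=y^3+bu$ has solutions that escape in finite time under every control.

### 2.2. Nonlinear Internal Model Design

Assumptions 1–3 are in force in this subsection. Differentiation along (2) acts linearly on the polynomials in $v$ of bounded degree. By the Cayley–Hamilton theorem, there are an integer $n\geq1$ and a bounded function $a(\sigma)=\operatorname{col}(a_1,\dots,a_n)$ such that $\mathbf u(t)$ solves

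$$x^{(n)}+a_nx^{(n-1)}+\dots+a_1x=0.\tag{4}$$

Any such pair $(n,a)$ may be used. The order $n$ need not be minimal.

Let $M$ be a Hurwitz companion matrix with ones on the superdiagonal and last row $-m^\top$, and let $N=\operatorname{col}(0,\dots,0,1)$. Define

$$\boldsymbol\xi_0(t)=\int_0^\infty \exp(-s)\,\mathbf u(t-s)\,ds,\qquad 
\theta(t)=\int_0^\infty\exp(Ms)N\boldsymbol\xi_0(t-s)\,ds,$$

and put $\boldsymbol\xi_i=(\frac{d}{dt}+1)^i\boldsymbol\xi_0$ and $\theta_i=(\frac{d}{dt}+1)^i\theta$. In particular, $\boldsymbol\xi_1=\mathbf u$.

Each of these signals is a trigonometric polynomial, solves (4), and is a continuous function of $\mu(t)$. Hence each is bounded uniformly on $\mathbb M$. Comparing the last row of $\dot\theta=M\theta+N\boldsymbol\xi_0$ with (4) gives

$$\boldsymbol\xi_0=\varrho^\top\theta,\qquad \varrho=m-a(\sigma).$$

Fix $R\ge1+\sup_{\mathbb M}\|\varrho\|$ and $\Theta>0$. Let $\operatorname{dz}(\vartheta)=[1-R/\|\vartheta\|]_+\vartheta$, with $\operatorname{dz}(0)=0$. The compensator is

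$$
\dot\xi_0=-\xi_0+\xi_1,\qquad
\dot\eta=M\eta+N\xi_0,\qquad
\dot\vartheta=-\Theta\eta(\eta^\top\vartheta-\xi_0)-\operatorname{dz}(\vartheta),\tag{5}
$$

where $\xi_1$ is the input applied to (1).

Fix an integer $r\ge1$; only Theorem 2 uses $r>1$. Let $\operatorname{sat}$ be a smooth bounded function with bounded first and second derivatives. We require it to be the identity on an open interval containing $0$ and all values of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_r$. For $1\le i\le r$, set

$$\chi_i(\eta,\vartheta)=\vartheta^\top(M+N\vartheta^\top+I)^i\eta,\qquad 
d_i=\operatorname{sat}(\chi_i)-\boldsymbol\xi_i .$$

Then $|d_i|\le\bar d:=2\sup|\operatorname{sat}|$. We also write $\bar\xi_i=\xi_i-\boldsymbol\xi_i$ and $\bar\eta=\eta-\theta$.

Without the excitation condition, $\varrho$ is not identifiable. For a given exosystem trajectory, let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\theta(t):t\in\mathbb R\}$, and define

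$$\mathcal A=\{\vartheta:\ \|\vartheta\|\le R,\ \Pi(\vartheta-\varrho)=0\}.$$

Every $\varrho^*\in\mathcal A$ satisfies $\varrho^{*\top}\theta_i=\boldsymbol\xi_i$ for all $i$.

Let $\iota$ be the largest number in $[0,1]$ such that

$$\int_{t-1}^t(c^\top\theta(s))^2ds\ge\iota\|\Pi c\|^2\qquad(c\in\mathbb R^n,\ t\in\mathbb R).\tag{6}$$

This number is always positive. To see this, write $\theta=\sum_l\hat\theta_l\exp(\mathrm i\omega_lt)$ with distinct $\omega_l$. The exponentials are linearly independent on a unit interval, and a time shift preserves the moduli of their coefficients. The integral in (6) therefore dominates a positive multiple of $\sum_l|c^\top\hat\theta_l|^2$, uniformly in $t$. The kernel of this quadratic form is $\ker\Pi$.

For each fixed $i$ we also have, uniformly on $\mathbb M$,

$$(c^\top\theta_i(t))^2\le C\int_{t-1}^t(c^\top\theta(s))^2ds.\tag{7}$$

Indeed, $c^\top\theta$ solves (4), and a nonzero solution of (4) cannot vanish on an interval. The constant is uniform by compactness of the unit sphere of initial data and of the closure of the range of $a$.

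The first lemma bounds the gain of the internal model independently of the excitation.

**Lemma 1.** *Let $B>0$, and suppose that a solution of (5) satisfies $\|\operatorname{col}(\eta,\vartheta)\|\le B$ on $[t_1,t_2]$. Put*

$$Y_c=\|\bar\eta\|+\operatorname{dist}(\vartheta,\mathcal A),\qquad J=\sum_{i=1}^r\big(\|d_i\|_2+\|\dot d_i\|_2\big).$$

*Then, on this interval, $|d_i|\le CY_c$ and*

$$J+\sup Y_c+\sqrt\iota\,\|Y_c\|_2\le C\big(Y_c(t_1)+\|\bar\xi_0\|_2\big).\tag{8}$$

*The constant depends on $B$ but not on $\iota$.*

*Proof:* Let $Z=Y_c(t_1)+\|\bar\xi_0\|_2$. Since $\dot{\bar\eta}=M\bar\eta+N\bar\xi_0$ and $M$ is Hurwitz,

$$\sup\|\bar\eta\|+\|\bar\eta\|_2+\|\dot{\bar\eta}\|_2\le CZ.$$

Let $\varrho^*$ be the point of $\mathcal A$ nearest to $\vartheta(t_1)$. Put $\bar\vartheta=\vartheta-\varrho^*$ and

$$\varsigma=\eta^\top\vartheta-\xi_0=\eta^\top\bar\vartheta+\bar\eta^\top\varrho^*-\bar\xi_0 .$$

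Because $\|\varrho^*\|\le R$, we have $\bar\vartheta^\top\operatorname{dz}(\vartheta)\ge\|\operatorname{dz}(\vartheta)\|^2$. Hence

$$\frac{d}{dt}\|\bar\vartheta\|^2\le-\Theta\varsigma^2-2\|\operatorname{dz}(\vartheta)\|^2+\Theta(\bar\eta^\top\varrho^*-\bar\xi_0)^2 .$$

Integrating, and using $\|\eta\|\le B$ in (5), gives

$$\sup\|\bar\vartheta\|+\|\varsigma\|_2+\|\operatorname{dz}(\vartheta)\|_2+\|\dot\vartheta\|_2\le CZ.$$

Set $x_i=\bar\vartheta^\top\theta_i$. Since $x_0=\varsigma-\vartheta^\top\bar\eta+\bar\xi_0$, we have $\|x_0\|_2\le CZ$. Extend $\bar\vartheta$ as a constant to the left of $t_1$. For $s\in[t-1,t]$,

$$(\bar\vartheta(t)^\top\theta(s))^2\le2x_0(s)^2+C\int_{t-1}^t\|\dot{\bar\vartheta}\|^2 .$$

Integrate over $s\in[t-1,t]$ and then over $t\in[t_1,t_2]$. The result is at most $CZ^2$. Thus (6) and (7), with $c=\bar\vartheta(t)$, yield

$$\sum_{i=0}^{r+1}\|x_i\|_2+\sqrt\iota\,\|\Pi\bar\vartheta\|_2\le CZ.$$

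Next put $A=M+N\vartheta^\top+I$. Then $A\theta_l=\theta_{l+1}+Nx_l$, and induction gives

$$\bar\chi_i:=\chi_i-\boldsymbol\xi_i=\vartheta^\top A^i\bar\eta+x_i+\sum_{l=0}^{i-1}\vartheta^\top A^{i-1-l}N\,x_l .$$

The $x_l$ are unchanged if $\varrho^*$ is replaced by another point of $\mathcal A$. Therefore $|\bar\chi_i|\le CY_c$. Differentiating the last identity and using $\dot x_l=x_{l+1}-x_l+\dot\vartheta^\top\theta_l$ gives $\|\bar\chi_i\|_2+\|\dot{\bar\chi}_i\|_2\le CZ$.

Since $d_i=\operatorname{sat}(\boldsymbol\xi_i+\bar\chi_i)-\operatorname{sat}(\boldsymbol\xi_i)$, we have

$$|d_i|\le C|\bar\chi_i|,\qquad |\dot d_i|\le C(|\bar\chi_i|+|\dot{\bar\chi}_i|).$$

This proves the bounds on $d_i$ and $J$.

It remains to estimate the distance to $\mathcal A$. Put $s=\|\Pi\bar\vartheta\|+\|\operatorname{dz}(\vartheta)\|$ and $\vartheta'=\vartheta-\Pi\bar\vartheta$. Then $\Pi(\vartheta'-\varrho)=0$ and $\|\vartheta'\|\le R+s$. As $\|\varrho\|\le R-1$, the point $(\vartheta'+s\varrho)/(1+s)$ lies in $\mathcal A$, within distance $2Rs$ of $\vartheta'$. Hence

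$$\operatorname{dist}(\vartheta,\mathcal A)\le\min\{(2R+1)s,\ \|\bar\vartheta\|\},$$

which completes the proof of (8). $\Box$

### 2.3. Phase-Dependent Lyapunov Estimates

Assumptions 1, 2 and 4 are in force in this subsection. Fix $\omega>\pi\nu$ and $k>0$, and set $\lambda_0=(\omega-\pi\nu)/k$. The function $e\cos(\omega t+k\ln|e|)$ is defined to be zero at $e=0$. It is then globally Lipschitz in $e$, uniformly in $t$.

The Lyapunov functions below are evaluated along a solution. They are right-continuous, are absolutely continuous between the jumps of $j$, and never jump upward. Their differential inequalities hold almost everywhere and can therefore be integrated.

**Lemma 2.** *There are constants $c_1\ge1$ and $c_2\ge4$, depending only on $k$ and $j_0$, with the following property. Let*

$$\dot e=b(t)A(t)\,e\cos(\omega t+k\ln|e|)+h(t),$$

*where $A\ge0$ and $h$ are continuous. Then there is a function $V$ with $e^2\le V\le c_1e^2$ and*

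$$\dot V\le-2\lambda_0V+c_2|e|\Big[\frac\omega k|e|+|h|-\frac12|b|A|e|\Big]_+ .\tag{9}$$

*Proof:* Choose a smooth $2\pi$-periodic function $\beta\ge0$ that has mean one and vanishes wherever $\cos\psi>-1/2$. Let $P\ge0$ be a periodic primitive of $\beta-1$. Then

$$P(\psi-\pi)-P(\psi)=\pi-\int_{\psi-\pi}^{\psi}\beta\le\pi.\tag{10}$$

Define

$$\tau(t)=\sup_{t'\ge t}\,[\,j(t')-j(t)-\nu(t'-t)\,]\in[0,j_0].$$

The function $\tau(t)+j(t)-\nu t=\sup_{t'\ge t}[j(t')-\nu t']$ is nonincreasing. It is Lipschitz with constant $\nu$ because $j$ is nondecreasing. Thus $\dot\tau\le\nu$ between jumps, and at a jump $\tau$ falls by the amount that $j$ rises.

Let $V=0$ when $e=0$, and otherwise let

$$\psi=\omega t+k\ln|e|-\pi j(t),\qquad V=e^2\exp\Big\{\frac2k\big[P(\psi)+\pi\tau\big]\Big\}.$$

The bounds on $V$ hold with $c_1=\exp\{2(\max P+\pi j_0)/k\}$. By (10), $V$ does not increase at a jump.

Between jumps $V$ is locally Lipschitz, and $\dot V=0$ wherever $e=0$. For $e\neq0$ we have $\dot e/e=|b|A\cos\psi+h/e$, and hence

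$$\frac{\dot V}{V}=-\frac2k(\omega-\pi\dot\tau)+2\beta(\psi)\Big(\frac\omega k+|b|A\cos\psi+\frac he\Big).$$

Since $\cos\psi\le-1/2$ wherever $\beta(\psi)\neq0$, inequality (9) follows with $c_2=\max\{4,2c_1\max\beta\}$. $\Box$

The damping in (9) is lost near the zeros of $b$. The next lemma makes this loss small in the mean, for all values of $e$ at once. Let $\mathfrak m(\delta)$ be the supremum of the measure of $\{s\in[t,t+1]:|b(s)|\le\delta\}$ over all $t$ and all trajectories in $\mathbb M$.

**Lemma 3.** *We have $\mathfrak m(\delta)\to0$ as $\delta\to0$. Moreover, for every nondecreasing $\Gamma:[0,\infty)\to[1,\infty)$ there is a smooth nondecreasing $\rho\ge1$ such that*

$$\ell_\kappa(t)=\sup_{s\ge0}\big[\Gamma(s)-\kappa|b(t)|\rho(s)\big]_+$$

*satisfies $\int_t^{t+1}\ell_\kappa\to0$ as $\kappa\to\infty$, uniformly in $t$ and in the trajectory.*

*Proof:* By invariance it suffices to consider the interval $[0,1]$. Suppose that the first claim fails. Then there are $\delta_l\to0$ and trajectories, with coefficients $b_l$, for which $\{|b_l|\le\delta_l\}$ has measure at least some $c>0$.

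By compactness, a subsequence of the $b_l$ converges uniformly to the coefficient $b$ of a trajectory in $\mathbb M$. Then $\{|b|\le\delta\}$ has measure at least $c$ for every $\delta>0$. So does $\{b=0\}$, contrary to Assumption 4.

For each integer $i\ge1$, choose $\delta_i\in(0,1]$ with $\Gamma(i)\mathfrak m(\delta_i)\le2^{-i}$. Choose a smooth nondecreasing $\rho$ with $\rho\ge\Gamma(i)/\delta_i$ on $[i-1,i]$. For $s$ in that interval, the bracket defining $\ell_\kappa$ is at most $\Gamma(i)$, and it vanishes unless $|b|\le\delta_i/\kappa$. Therefore

$$\int_t^{t+1}\ell_\kappa\le\sum_{i\ge1}\Gamma(i)\,\mathfrak m(\delta_i/\kappa).$$

The sum tends to zero by dominated convergence. $\Box$

We now introduce the ESC term

$$\alpha_1(t,e)=\kappa\rho(e^2)\,e\cos(\omega t+k\ln|e|)\tag{11}$$

and the system

$$\dot{\bar z}=F\bar z+\bar G,\qquad \dot e=H\bar z+\bar K+b(\alpha_1+d)+p,\tag{12}$$

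where $d$ and $p$ are continuous signals.

**Lemma 4.** *Let $\bar d>0$. There exist a smooth nondecreasing $\rho\ge1$, a continuous nondecreasing $\hat L\geq1$ and constants $a_0,C>0$ with the following property. For each $\varepsilon\in(0,1]$ there is $\kappa_0(\varepsilon)\ge1$ such that, if $\kappa\ge\kappa_0(\varepsilon)$ and $E$ is locally absolutely continuous with $d^2\le E\le\bar d^2$, then every solution of (12) admits a function $W$ satisfying*

$$C^{-1}(\|\bar z\|^2+e^2)\le W\le C\big(\|\bar z\|^2+\hat L(e^2)e^2+E/\kappa^2\big),\tag{13}$$

$$\dot W\le-a_0W+C\Big(\frac{E+|\dot E|}{\kappa^2}+\varepsilon p^2\Big).\tag{14}$$

*Proof:* Let $Q(w)$ solve $QF+F^\top Q=-3I$. Put $V_0=\bar z^\top Q\bar z$, $c_3=\max_{\mathbb M}\|Q\|$ and $c_4=\max_{\mathbb M}\|H\|$. Following the change of supply functions of Sontag and Teel (1995), define

$$L(s)=1+\frac{c_3^2\gamma(s)^2}{\lambda_0},\qquad \Lambda(s)=\int_0^sL,\qquad \hat L(s)=L(c_1s).$$

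Take $\rho$ from Lemma 3, applied to

$$\Gamma(s)=c_2\hat L(s)\Big(\frac\omega k+\gamma(s)\Big)+\frac{c_2^2(1+c_4^2)}4\hat L(s)^2 .$$

Let $V$ be given by Lemma 2 with $A=\kappa\rho(e^2)$ and $h=H\bar z+\bar K+bd+p$. Set

$$U=\max\{V,\ 16c_1E/\kappa^2\}.$$

Since $U\ge e^2$,

$$\dot V_0\le-2\|\bar z\|^2+c_3^2\gamma(e^2)^2e^2\le-2\|\bar z\|^2+\lambda_0L(U)U.$$

First consider the times at which $V>16c_1E/\kappa^2$. There $|d|\le\kappa|e|/4$, so (9) gives

$$\dot U\le-2\lambda_0U+c_2|e|\Big[\Big(\frac\omega k+\gamma(e^2)\Big)|e|+c_4\|\bar z\|+|p|-\frac\kappa4|b|\rho(e^2)|e|\Big]_+ .$$

Multiply by $L(U)\in[1,\hat L(e^2)]$. Apply Young's inequality to the terms containing $\|\bar z\|$ and $|p|$, and use $c_2\ge4$. With $\ell=\ell_{\varepsilon\kappa}/\varepsilon$, this yields

$$
\begin{aligned}
\frac{d}{dt}\Lambda(U)&\le-2\lambda_0L(U)U+\|\bar z\|^2+\varepsilon p^2+e^2\Big[\frac{\Gamma(e^2)}{\varepsilon}-\kappa|b|\rho(e^2)\Big]_+\\
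&\le-2\lambda_0L(U)U+\|\bar z\|^2+\varepsilon p^2+\ell e^2 .
\end{aligned}
$$

At almost every other time, $U=16c_1E/\kappa^2$, $\dot U=16c_1\dot E/\kappa^2$ and $L(U)\le L(16c_1\bar d^2)$. There

$$\frac{d}{dt}\Lambda(U)\le-2\lambda_0L(U)U+C\,\frac{E+|\dot E|}{\kappa^2}.$$

Put $W_0=V_0+\Lambda(U)$ and $2a_0=\min\{1/c_3,\lambda_0\}$. Since $e^2\le\Lambda(U)\le L(U)U$, both cases give

$$\dot W_0\le(-2a_0+\ell)W_0+C\,\frac{E+|\dot E|}{\kappa^2}+\varepsilon p^2 .$$

By Lemma 3, choose $\kappa_0(\varepsilon)$ so that $\int_t^{t+1}\ell\le a_0$ whenever $\kappa\ge\kappa_0(\varepsilon)$. The function

$$\mathcal B(t)=\int_t^{t+1}(t+1-s)\ell(s)\,ds$$

then satisfies $0\le\mathcal B\le a_0$ and $\dot{\mathcal B}\le a_0-\ell$. Hence $W=\exp(\mathcal B)W_0$ satisfies (13) and (14). $\Box$

## 3. Main Results

### 3.1. Extremum-Seeking Control Design

The distance from the steady state is measured by

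$$Y=\big(\|\bar z\|^2+e^2+\bar\xi_0^2+\|\bar\eta\|^2+\operatorname{dist}(\vartheta,\mathcal A)^2\big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1–4, fix any $\omega>\pi\nu$, any $k>0$, and a compensator (5) with $r=1$ and $\xi_1=u$. There exist a smooth nondecreasing $\rho\ge1$ and a number $\kappa^*$ such that, for each $\kappa\ge\kappa^*$, the controller*

$$u=\kappa\rho(e^2)\,e\cos(\omega t+k\ln|e|)+\operatorname{sat}\big(\chi_1(\eta,\vartheta)\big)\tag{15}$$

*has the following property. For every trajectory in $\mathbb M$, every initial time $t_0$ and every initial state of the plant and the compensator, the solution exists and is bounded for $t\ge t_0$, and*

$$Y(t)\le\Psi(Y(t_0))\,Y(t_0)\exp\{-\lambda\iota(t-t_0)\}.\tag{16}$$

*The constant $\lambda>0$ and the nondecreasing function $\Psi$ are independent of the trajectory and of the initial data. The number $\iota>0$ is given by (6). Moreover, $u-\mathbf u\to0$ and $\vartheta$ converges to a point of $\mathcal A$, both exponentially.*

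*Proof:* The closed loop is locally Lipschitz in the state, so solutions are unique. No estimate below depends on the initial dither phase, and we write $t_0=0$.

Take $\rho$ from Lemma 4, with $\varepsilon=1$ and $\kappa\ge\kappa_0(1)$. The plant error satisfies (12) with $d=d_1$ and $p=0$.

*Step 1: entry into a region independent of $\kappa$.* Lemma 4 with the constant function $E=\bar d^2$ gives

$$\|\bar z\|^2+e^2\le C\big(\|\bar z(0)\|^2+\hat L(e(0)^2)e(0)^2\big)\exp(-a_0t)+C_0/\kappa^2,\tag{17}$$

where $C_0$ is independent of $\kappa$. Thus $u$ is bounded, and so are $\xi_0$ and $\eta$. From (5),

$$\frac{d}{dt}\|\vartheta\|^2\le\frac\Theta2\xi_0^2-2\|\vartheta\|\,[\|\vartheta\|-R]_+\le-\|\vartheta\|^2+R^2+\frac\Theta2\xi_0^2.\tag{18}$$

The solution is therefore bounded and exists for all $t\ge0$.

Let $\kappa^2\ge C_0+1$. Once the first term on the right of (17) is below $\kappa^{-2}$, we have $|e|\le1$ and

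$$|u|\le\rho(1)\sqrt{C_0+1}+\sup|\operatorname{sat}|.$$

This bound does not involve $\kappa$. Pass it through the two stable filters in (5) and then through (18). We obtain a constant $B$ independent of $\kappa$, and nondecreasing functions $T$ and $\Psi_0$ that may depend on $\kappa$, such that $Y(t)\le\Psi_0(Y(0))$ for all $t\geq0$ and

$$|e|\le1,\qquad\|\operatorname{col}(\eta,\vartheta)\|\le B\qquad\text{for }t\ge T=T(Y(0)).\tag{19}$$

There is $s_0\in(0,1]$, depending on $\kappa$, such that $Y(0)\le s_0$ makes the bounds on $e$ and $u$ hold from time zero. The initial compensator state is then bounded independently of $\kappa$. After enlarging $B$, we may take $T=0$ in this case.

*Step 2: the small-gain estimate.* Let $T\le t_1<t_2<\infty$, take all norms on $[t_1,t_2]$, and put $Y_1=Y(t_1)$. By (19), Lemma 1 applies with a constant independent of $\kappa$.

Use Lemma 4 again, now with $E=d_1^2$. We have $E+|\dot E|\le2d_1^2+\dot d_1^2$ and $W(t_1)\le CY_1^2$. Integration of (14) gives

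$$\sup(\|\bar z\|+|e|)+\|\bar z\|_2+\|e\|_2\le C(Y_1+J/\kappa).\tag{20}$$

Since $\bar\xi_1=\alpha_1+d_1$ and $|\alpha_1|\le\kappa\rho(1)|e|$, it follows that

$$\|\bar\xi_1\|_2\le C(\kappa Y_1+J).\tag{21}$$

With $g=H\bar z+\bar K$, we have $|g|\le C(\|\bar z\|+|e|)$ and

$$\dot{\bar\xi}_0=-\bar\xi_0+\bar\xi_1,\qquad\dot e=g+b\bar\xi_1 .$$

The usual coordinate $\bar\xi_0-e/b$ is singular at the zeros of $b$. For $\delta\in(0,1]$, use instead

$$b_\delta=\frac{b}{b^2+\delta^2},\qquad\phi_\delta=1-bb_\delta=\frac{\delta^2}{b^2+\delta^2},\qquad\varpi=\bar\xi_0-b_\delta e.$$

Then

$$\dot\varpi=-\varpi-(b_\delta+\dot b_\delta)e-b_\delta g+\phi_\delta\bar\xi_1.\tag{22}$$

The functions $b_\delta$ and $\dot b_\delta$ are bounded by a constant $C_\delta$ independent of $\kappa$. Also, $\phi_\delta\le1$ everywhere, and $\phi_\delta\le\delta$ where $|b|>\sqrt\delta$. Hence

$$\int_t^{t+1}\phi_\delta^2\le\epsilon_\delta:=\mathfrak m(\sqrt\delta)+\delta^2,$$

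and $\epsilon_\delta\to0$ as $\delta\to0$ by Lemma 3. Since $\sum_{i\ge0}\exp(-i)<2$, the Cauchy–Schwarz inequality gives

$$\Big|\int_{t_1}^t\exp(s-t)\,\phi_\delta\bar\xi_1\,ds\Big|^2\le2\epsilon_\delta\int_{t_1}^t\exp(s-t)\,\bar\xi_1^2\,ds .$$

The last term of (22) therefore contributes at most $\sqrt{2\epsilon_\delta}\,\|\bar\xi_1\|_2$ to $\|\varpi\|_2$. Using (20) and (21), and enlarging $C_\delta$, we obtain

$$\|\bar\xi_0\|_2\le C_\delta\kappa Y_1+\Big(\frac{C_\delta}{\kappa}+C\sqrt{\epsilon_\delta}\Big)J.\tag{23}$$

On the other hand, (8) gives $J\le C'(Y_1+\|\bar\xi_0\|_2)$, with $C'$ independent of $\kappa$ and $\delta$. Choose first $\delta$, and then $\kappa^*$, so that the coefficient of $J$ in (23) is at most $1/(2C')$ for all $\kappa\ge\kappa^*$.

All norms are finite on $[t_1,t_2]$, so $J+\|\bar\xi_0\|_2\le C\kappa Y_1$. Insert this into (8), (20) and (21), and note that $\sup|\bar\xi_0|\le Y_1+\|\bar\xi_1\|_2$. Letting $t_2\to\infty$ gives

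$$\sup_{t\ge t_1}Y(t)^2+\iota\int_{t_1}^\infty Y^2\le C_*Y(t_1)^2\qquad(t_1\ge T).\tag{24}$$

Here $C_*\ge1$ depends on $\kappa$ but not on the solution.

*Step 3: exponential decay.* We use the argument of Datko (1972). For $h>0$, two applications of (24) give

$$Y(t_1+h)^2\le\frac{C_*}h\int_{t_1}^{t_1+h}Y^2\le\frac{C_*^2}{\iota h}Y(t_1)^2 .$$

After time $T$, the value of $Y$ is thus at least halved over every interval of length $4C_*^2/\iota$. With $\lambda=(\ln2)/(4C_*^2)$,

$$Y(t)\le2\sqrt{C_*}\,Y(T)\exp\{-\lambda\iota(t-T)\}\qquad(t\ge T).$$

If $Y(0)\le s_0$, then $T=0$ and this is (16). Otherwise, use $Y\le\Psi_0(Y(0))$, $\iota\le1$ and $1\le Y(0)/s_0$. Both cases are covered by

$$\Psi(s)=2\sqrt{C_*}\max\big\{1,\ \Psi_0(s)\exp(\lambda T(s))/s_0\big\}.$$

Finally, $|u-\mathbf u|+\|\dot\vartheta\|\le C\kappa Y$ for $t\ge T$, which proves the last assertion. $\Box$

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $b\ne0$ on $\mathbb M$, and that $\theta$ is persistently exciting on every trajectory in $\mathbb M$, as in Wang et al. (2023). Then, for every $\omega>0$, the design of Theorem 1 makes the equilibrium $\operatorname{col}(\bar z,e,\bar\xi_0,\bar\eta,\vartheta-\varrho)=0$ uniformly globally asymptotically stable and locally exponentially stable. One exponential rate applies to all initial states and all trajectories in $\mathbb M$.*

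*Proof:* Here $\nu=0$, $\Pi=I$ and $\mathcal A=\{\varrho\}$. The matrix $\int_{t-1}^t\theta\theta^\top$ is a continuous, positive definite function of $\mu(t)$. By compactness, $\iota$ has a positive lower bound on $\mathbb M$. The claim follows from (16). $\Box$

**Remark 2.** The regulator (5), (15) has the same order, $2n+1$, as that of Wang et al. (2023). It differs in the dither term, the leakage and the saturation. The function $\rho$ may grow quickly, and $\kappa^*$ may be large. The input is bounded along each solution, but the bound depends on the initial state.

### 3.2. Higher Relative Degree

Let $r\ge2$. Replace $u$ in (1) by $\xi_1$, where

$$\dot\xi_i=-\xi_i+\xi_{i+1}\quad(1\le i\le r-1),\qquad\xi_r=u,\tag{25}$$

and $\xi_1,\dots,\xi_{r-1}$ are available to the controller. Assumption 3 now concerns the steady state of $\xi_1$.

A minimum-phase output-feedback system of relative degree $r$ with a constant high-frequency gain takes this form after the standard input filtering (Huang, 2004, Chapter 7). When $b$ reverses, we assume the form (1), (25) directly.

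With $\alpha_1$ given by (11), define recursively, for $1\le i\le r-1$,

$$
\zeta_i=\xi_i-\operatorname{sat}(\chi_i)-\alpha_i,\qquad 
o_i=\operatorname{col}(e,\xi_0,\eta,\vartheta,\zeta_1,\dots,\zeta_i),\qquad 
\alpha_{i+1}=-\rho_i(o_i)\zeta_i .
$$

**Theorem 2.** *Under Assumptions 1–4, fix $\omega>\pi\nu$ and $k>0$. There exist $\rho$ and $\kappa^*$ such that, for every $\kappa\ge\kappa^*$, there are smooth positive functions $\rho_1,\dots,\rho_{r-1}$ for which the compensator (5) and the control*

$$u=\alpha_r+\operatorname{sat}(\chi_r)$$

*give the conclusions of Theorem 1 for (1), (25). In those conclusions, $Y$ is replaced by $Y_r=(Y^2+\sum_{i=1}^{r-1}\bar\xi_i^2)^{1/2}$ and $\mathbf u$ by $\boldsymbol\xi_r$.*

*Proof:* Take $\rho$ from Lemma 4, with $\varepsilon=1$ and $\kappa\ge\kappa_0(1)$. Put $\zeta=\operatorname{col}(\zeta_1,\dots,\zeta_{r-1})$ and $\zeta_r=0$. All these signals are locally Lipschitz in time.

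We have $\bar\xi_i=\zeta_i+\alpha_i+d_i$ for $1\le i\le r$. Hence, for $i<r$ and almost everywhere,

$$\dot\zeta_i=-\rho_i\zeta_i+\zeta_{i+1}+h_i,\qquad h_i=d_{i+1}-d_i-\dot d_i-\zeta_i-\alpha_i-\dot\alpha_i .$$

Define

$$\Delta^2=\sum_{i=1}^r\big(d_i^2+\min\{\dot d_i^2,1\}\big)\le r(\bar d^2+1),\qquad Z=\|\bar z\|+|e|+\|\zeta\|+\Delta .$$

We show by induction that $|h_i|\le\Xi_i(o_i)Z$ for a smooth $\Xi_i\ge0$ that is independent of $\rho_i,\dots,\rho_{r-1}$. At each stage we then choose

$$\rho_i=1+2r\kappa^2(1+\Xi_i)^2 .$$

In the induction, $\Xi$ denotes continuous functions that may depend on $\kappa$ and on the gains already chosen. Each has a smooth majorant.

By (5), $|\dot d_i|$ is bounded by a continuous function of $(\xi_0,\eta,\vartheta)$. Consequently,

$$|\dot d_i|\le\Xi(o_1)\min\{|\dot d_i|,1\}\le\Xi(o_1)Z.$$

It therefore suffices to prove that $|\alpha_i|+|\dot\alpha_i|\le\Xi(o_i)Z$.

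For $i=1$, this follows from $|\alpha_1|+|\dot\alpha_1|\le\Xi(e)(|e|+|\dot e|)$ and $|\dot e|\le\Xi(e)Z$.

Suppose that it holds up to index $i$. Then $|\dot\zeta_l|\le\Xi(o_i)Z$ for $l\le i$. Together with (5) and $\xi_1=\zeta_1+\alpha_1+\operatorname{sat}(\chi_1)$, this gives $\|\dot o_i\|\le\Xi(o_i)(1+Z)$. Since $|\zeta_i|(1+Z)\le(1+|\zeta_i|)Z$,

$$|\dot\alpha_{i+1}|\le\rho_i|\dot\zeta_i|+|\zeta_i|\,\|\nabla\rho_i\|\,\|\dot o_i\|\le\Xi(o_i)Z.$$

Also $|\alpha_{i+1}|\le\rho_iZ$, so the induction is complete.

Young's inequality gives

$$2|\zeta_i|(1+\Xi_i)Z\le4r\kappa^2(1+\Xi_i)^2\zeta_i^2+\frac{Z^2}{4r\kappa^2}.$$

Summing over $i$ and using $\kappa\ge1$, we obtain

$$\frac{d}{dt}\|\zeta\|^2\le-2\|\zeta\|^2+\frac{Z^2}{4\kappa^2}\le-\|\zeta\|^2+\frac{\|\bar z\|^2+e^2+\Delta^2}{\kappa^2}.$$

The plant error satisfies (12) with $d=d_1$ and $p=b\zeta_1$. The term $Cp^2$ in (14) is at most $C_1\|\zeta\|^2$, with $C_1>0$ independent of $\kappa$. By (13), for all large $\kappa$ the function $\tilde W=W+2C_1\|\zeta\|^2$ satisfies

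$$\dot{\tilde W}\le-\tfrac12\min\{a_0,1\}\,\tilde W+C\,\frac{E+|\dot E|+\Delta^2}{\kappa^2}.\tag{26}$$

We can now follow the proof of Theorem 1, with $\tilde Y=(Y^2+\|\zeta\|^2)^{1/2}$ in place of $Y$ and (26) in place of (14).

- In Step 1, $\Delta$ has a bound independent of $\kappa$. Thus (17) holds for $\operatorname{col}(\bar z,\zeta)$ in place of $\bar z$, with the decay rate of (26). The compensator input $\xi_1=\zeta_1+\alpha_1+\operatorname{sat}(\chi_1)$ again has an eventual bound independent of $\kappa$, which gives (19).
- In Step 2, $\|\Delta\|_2\le J$, so (20) also bounds $\sup\|\zeta\|+\|\zeta\|_2$. Hence $\bar\xi_1=\zeta_1+\alpha_1+d_1$ satisfies (21). The derivations of (22)–(24) are unchanged.
- Step 3 then gives (16) for $\tilde Y$.

Finally, use the triangular relations $\bar\xi_i=\zeta_i+\alpha_i+d_i$ and the pointwise bound on $d_i$ in Lemma 1. If either of $\tilde Y$ and $Y_r$ is at most $s$, then each is bounded by a multiple of the other, with a factor depending only on $s$ and the controller. The same bounds make $|u-\boldsymbol\xi_r|=|\alpha_r+d_r|$ at most a multiple of $\tilde Y$. This proves the theorem. $\Box$

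### 3.3. Practical Regulation and the Frequency Threshold

At a zero of $b$, Assumption 3 forces $f$ to vanish. This is the case, for example, for disturbances that enter through the input channel. The next result shows that the restriction is necessary for exact regulation with a bounded input, and that practical regulation does not need it.

**Theorem 3.** *Consider (1) under Assumptions 1, 2 and 4.*

*(a) Fix $\omega>\pi\nu$ and $k>0$. There is a smooth $\rho\geq1$ such that, for every $\epsilon>0$ and all sufficiently large $\kappa$, the static law $u=\alpha_1(t,e)$ gives bounded solutions and $\limsup_{t\to\infty}|e(t)|\le\epsilon$. This holds from every initial state and for every trajectory in $\mathbb M$.*

*(b) If a bounded input achieves $e(t)\to0$ along a trajectory in $\mathbb M$, then $|f|\le(\sup|u|)\,|b|$ on that trajectory.*

*Proof:* (a) Apply Lemma 4 with $d=E=0$ and $p=-f$. Solutions are bounded, and

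$$\limsup_{t\to\infty}e^2\le C\varepsilon\max_{\mathbb M}f^2.$$

The constant is independent of $\varepsilon$. Choose $\varepsilon$ small and then take $\kappa\ge\kappa_0(\varepsilon)$.

(b) Since $F$ is Hurwitz, $e\to0$ implies $\bar z\to0$. By (3), $\int_t^{t+h}(bu-f)\to0$ as $t\to\infty$, for each fixed $h>0$. Assumption 1 gives times $t_l\to\infty$ with $\exp(S(\sigma)t_l)\to I$. Taking $t=s+t_l$ and passing to the limit yields

$$\Big|\int_s^{s+h}f\Big|\le(\sup|u|)\int_s^{s+h}|b|.$$

Divide by $h$ and let $h\to0$. $\Box$

It remains to show that the frequency condition is sharp. For a fixed $\sigma>0$, consider

$$\dot y=v_1u,\qquad e=y,\qquad\dot v_1=\sigma v_2,\quad\dot v_2=-\sigma v_1,\quad\|v\|=1.\tag{27}$$

A decoupled equation $\dot z=-z$ may be appended to match (1). Assumptions 1–4 hold with $\mathbf u=0$, $j_0=1$ and $\pi\nu=\sigma$.

**Theorem 4.** *For the plant (27) and a given $\omega>0$, the regulator (5), (15) can be tuned to satisfy (16) if and only if $\omega>\sigma$.*

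*Proof:* Sufficiency is Theorem 1. Suppose that $\omega\le\sigma$ and that some tuning satisfies (16). Here $\theta=0$, $\iota=1$ and $0\in\mathcal A$. The constants in this proof may depend on the tuning.

Start from $e(0)=\epsilon_l=\exp(-2\pi l/k)$, where $l$ is a positive integer, with all other plant and compensator states equal to zero. By (16),

$$|e|+|\xi_0|+\|\eta\|\le C\epsilon_l\exp(-\lambda t).$$

The first inequality in (18) gives $\|\vartheta\|\le C\epsilon_l$. Hence $|\operatorname{sat}(\chi_1)|\le C\epsilon_l^2$.

Since $k\ln\epsilon_l$ is a multiple of $2\pi$, the function $e/\epsilon_l$ solves

$$\dot x=\kappa\rho(0)\,v_1(t)\,x\cos(\omega t+k\ln|x|),\qquad x(0)=1,\tag{28}$$

up to a uniformly $O(\epsilon_l)$ term. The right-hand side is globally Lipschitz in $x$. By Gronwall's inequality, $e/\epsilon_l\to x$ on bounded intervals. By uniqueness $x$ never vanishes, so

$$0<x(t)\le C\exp(-\lambda t).\tag{29}$$

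We contradict (29) by a Sturm oscillation argument. The function

$$\Omega(t)=\exp\Big(k\kappa\rho(0)\int_0^tv_1\Big)$$

is positive and has period $2\pi/\sigma$. Let $X$ solve

$$\frac{d}{dt}(\Omega\dot X)+\frac{\omega^2}4\Omega X=0,\qquad X(0)=1,\quad\dot X(0)=\frac\omega2 .$$

The continuous polar angle $\psi$ of the vector $(2\dot X/\omega,\,X)$ satisfies

$$\dot\psi=\frac\omega2+\frac{k\kappa\rho(0)}2v_1\sin2\psi,\qquad\psi(0)=\frac\pi4 .$$

By (28) and uniqueness, $\psi=(\omega t+k\ln x)/2+\pi/4$. The zeros of $X$ are the times at which $\psi\in\pi\mathbb Z$, and $\dot\psi=\omega/2>0$ at those times. Thus, if $X$ has $n_X$ zeros in $[0,T]$, then $\psi(T)\ge\pi n_X$.

Take $T=2\pi l/\sigma$, and let $i_*$ be the largest integer with $i_*\sigma/l<\omega/2$. The real trigonometric polynomials with frequencies $i\sigma/l$, $0\le i\le i_*$, form a space of dimension $2i_*+1$.

Let $\varphi\neq0$ belong to this space. Both $\varphi^2$ and $\dot\varphi^2$ contain only frequencies below $\omega\le\sigma$, whereas $\Omega$ contains only multiples of $\sigma$. With $\bar\Omega$ the mean of $\Omega$, orthogonality and Parseval's identity give

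$$\int_0^T\Omega\Big(\dot\varphi^2-\frac{\omega^2}4\varphi^2\Big)=\bar\Omega\int_0^T\Big(\dot\varphi^2-\frac{\omega^2}4\varphi^2\Big)<0.\tag{30}$$

Suppose that $n_X\le2i_*-1$. Then we can choose $\varphi\ne0$ vanishing at $0$, hence at $T$, and at every zero of $X$ in $[0,T]$. These zeros are simple, so $\varphi/X$ is smooth on $[0,T]$. The identity

$$\Omega\Big(\dot\varphi^2-\frac{\omega^2}4\varphi^2\Big)=\Omega X^2\Big(\frac{d}{dt}\frac\varphi X\Big)^2+\frac{d}{dt}\Big(\Omega\dot X\frac{\varphi^2}X\Big)$$

then shows that the left side of (30) is nonnegative, which is impossible.

Consequently $n_X\ge2i_*\ge\omega l/\sigma-2$, and so $\psi(T)\ge\omega T/2-2\pi$. It follows that

$$x(2\pi l/\sigma)\ge\exp(-5\pi/k)\qquad\text{for every }l.$$

This contradicts (29). $\Box$

**Remark 3.** Theorem 4 concerns the family (5), (15). It does not exclude a lower frequency for a controller of a different structure.

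## 4. Example

We apply the results to variants of the benchmark used by Wang et al. (2023). The verification is analytical, and no simulation is reported. Let

$$
\dot z=-z+\begin{bmatrix}y\sin^2(y-v_1)\\ y\end{bmatrix},\qquad
\dot y=z_2-w_1y-w_2y^3+bu+D_2 .
$$

The exosystem is the oscillator in (27), now with $\|v\|\le10$ and an unknown $\sigma\in[\sigma_1,\sigma_2]\subset(0,\infty)$. The vector $w$ lies in a compact set.

*Constant unknown direction.* Take $e=y-v_1$, $D_2=0$ and $b=w_3$ with $|w_3|\ge1$. Then

$$f=\sigma v_2-\frac{v_1-\sigma v_2}{1+\sigma^2}+w_1v_1+w_2v_1^3 .\tag{31}$$

Equation (4) holds with characteristic polynomial $(s^2+\sigma^2)(s^2+9\sigma^2)$. For every $\omega>0$, Theorem 1 gives exponential tracking from every initial state. The same controller covers $w_2=0$ and $v=0$, where the excitation condition fails.

*Reversing direction with an input disturbance.* Take $e=y$, $b=v_1+w_3$, $D_2=b\,w_4v_2^3$ and $\|v\|\ge1$. Then $\mathbf u=-w_4v_2^3$, and Assumption 4 holds with $j_0=2$ and $\nu=\sigma_2/\pi$. For every $\omega>\sigma_2$, Theorem 1 gives exponential rejection from every initial state. This includes $|w_3|<\|v\|$, where the direction reverses twice per period, and $w_2<0$, where the uncontrolled plant has solutions that escape in finite time.

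*Reversing direction with an incompatible reference.* Take $e=y-v_1$, $D_2=0$, $b=v_1$ and $\|v\|\ge1$. By (31), $f\ne0$ at the zeros of $b$. Theorem 3 shows that no bounded input achieves exact tracking, while global practical tracking is possible for every $\omega>\sigma_2$.

## 5. Conclusion

For the systems (1) with compact uncertainty and a polynomial steady-state input, an extremum-seeking regulator with a fixed frequency achieves exact exponential regulation from every initial state. It needs no excitation condition, and the control coefficient may cross zero as allowed by Assumption 4. The frequency need only exceed $\pi$ times the bound on the reversal rate, and this threshold is sharp for the proposed regulator. The design requires a sufficiently large gain, and its guaranteed rate deteriorates when a harmonic is present but weak.
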